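\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Attainable detection boundaries in sparse regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian linear model with $n$ observations and $p$ regressors, each
design matrix has a detection boundary $r_k$: the smallest norm at which all
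$k$-sparse coefficient vectors can be told from zero. We determine, up to
constant factors, which sequences $(r_k)$ arise in this way. For every design
whose entries have mean square at most one, the sum of
$\sqrt{k\log(ep/k)}/(nr_k^2)$ over $k=2,4,8,\dots$ is bounded by a constant.
Conversely, given enough observations, every nondecreasing sequence that obeys
this Kraft-type inequality is the boundary of some design. The best design for a
given $k\ge2$ thus has $nr_k^2\asymp\sqrt{k\log(ep/k)}$, far below the boundary of
Gaussian and orthogonal designs, and no design is best for all $k$. When the
sparsity is unknown, the unavoidable loss in $r_k^2$ is of order
$\log p\sqrt{\log\log p}$. Finally, we find the smallest boundary among random
designs with independent, identically distributed rows and bounded fourth moments.
\end{abstract}

\section{Introduction}

Suppose that we observe a matrix $X\in\R^{n\times p}$ and the vector
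\begin{equation}\label{model}
Y=X\theta+\sigma\xi,\qquad \xi\sim\mathcal N(0,\Id_n).
\end{equation}
Unless otherwise stated, $\sigma=1$. The entries of $X$ have mean square at most
one. We wish to test $\theta=0$ against
$$
\Theta_k(r)=\{\theta\in\R^p_k:\ \|\theta\|\ge r\},
$$
where $\R^p_k$ is the set of vectors with at most $k$ nonzero coordinates. Let
$r_k$ be the smallest radius at which this can be done, and put $\tau_k=nr_k^2$.

Ingster, Tsybakov and Verzelen \cite{ITV} computed this boundary for i.i.d.\
Gaussian regressors and $k=p^{1-\beta}$. Its order is
\begin{equation}\label{itv}
\tau_k\asymp \sqrt p\wedge\sqrt n\quad(\beta<1/2),\qquad
\tau_k\asymp (k\log p)\wedge\sqrt n\quad(\beta>1/2).
\end{equation}
Their lower bound covers all uncorrelated regressors with enough moments. They
apply the result to a signal that is coded by compressed sensing and sent through
a noisy channel. In that application the matrix is ours to choose, and the term
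$\sqrt n$ in \eqref{itv} suggests that the Gaussian choice is wasteful: the total
energy $\tau_k$ needed for detection grows with the number of distinct rows. This
leads to the question of the present paper. \emph{As $X$ ranges over all
matrices, which functions $k\mapsto\tau_k$ occur as detection boundaries?}

Here is a summary of the answer. Put $m_k=k\log(ep/k)$. Every fixed design
satisfies
\begin{equation}\label{kraft0}
\sum_{k=2,4,8,\dots}\frac{\sqrt{m_k}}{\tau_k}\le C .
\end{equation}
Apart from monotonicity, this is the only constraint. If $K\le p/2$ and
$n\ge Cm_K$, then any nondecreasing sequence that is indexed by the powers of two
up to $K$ and satisfies \eqref{kraft0} is, up to constants, the boundary of some
design. So the losses $\log_2(\tau_k/\sqrt{m_k})$ behave like the lengths of a
prefix code in Kraft's inequality.

In particular, for a given $k\ge2$ and $n\ge Cm_k$, the best design has
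\begin{equation}\label{best}
\tau_k\asymp\sqrt{k\log(ep/k)} .
\end{equation}
For $n\ge p$ this improves on \eqref{itv} by a power of $p$, for both moderately
and highly sparse alternatives. But a design can attain \eqref{best} at only a
bounded number of dyadic sparsities. If one design and one test must serve for all
$k\le K$, we show that the loss is of exact order $\log K\sqrt{\log\log K}$.
Lastly, we return to the setting of \cite{ITV}, with i.i.d.\ rows, and allow the
regressors to be correlated. Under a fourth moment bound, the smallest possible
boundary is
\begin{equation}\label{bestrandom}
r_k\asymp\frac{(k\log(ep/k))^{1/4}}{\sqrt n}\wedge\frac1{n^{1/4}}
\end{equation}
for all $n$ and all $2\le k\le p$. This is the moderately sparse rate of \cite{ITV}
with $m_k$ in place of $p$. All our results are non-asymptotic and give exact
orders of magnitude. We do not obtain sharp constants.

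Earlier work finds the boundary for particular classes of designs: orthogonal ones
\cite{Baraud,CCT}, Gaussian or incoherent ones \cite{ITV,ACP,CCCTW}, and, in the
form of sequence models, diagonal and equicorrelated ones \cite{CMS,KG}. Verzelen
\cite{V} treats the least favourable design when the separation is measured by
$\|X\theta\|$. The most favourable design has been studied for estimation
\cite{CD,V}. There nothing improves on the Gaussian rate $m_k/n$, and one matrix
serves for all $k$ with $m_k\le cn$. Zahedi, Pezeshki and Chong \cite{ZPC} choose a
matrix with a given number of rows so as to maximize the worst-case
signal-to-noise ratio.

The closest work is that of Arias-Castro \cite{AC}. He draws a few random rows,
repeats each of them many times, and detects as soon as $nr^2\to\infty$. The error
is averaged over the draw, and any one such matrix misses some sparse vectors. In
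his Section~4.4 he raises the problem of doing without this averaging, and points to
restricted isometries, with boundaries of the type \eqref{itv}, as the only known
solution. The upper bound in \eqref{best} simply combines his repetitions with a
restricted isometry that has few rows. Our main work lies in the lower bounds,
which must hold for matrices with no structure at all. The rate \eqref{best} has
the same shape as the square-root relation between testing and estimation that Jia
and Polyanskiy \cite{JP} prove, up to logarithms, for convex orthosymmetric sets.
The set $X\R^p_k$ has in general neither property, and \eqref{kraft0} does not
follow from bounds for each $k$ separately.

Our priors are differences of two draws from the posterior law in an auxiliary
Gaussian channel. The idea of decomposing a measure through such a channel is due
to Eldan \cite{E}, and we use it in the form given by El Alaoui and Montanari
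\cite{EM}. The comparison of a posterior error with the channel noise also appears
in \cite{GWSV}.

\medskip
We write $\ip{\cdot}{\cdot}$ for the Euclidean scalar product, $e_j$ for the
coordinate vectors, and $\cD_K$ for the set of powers of two in $[2,K]$. The
sequence $m_k$ increases on $\{1,\dots,p\}$, and
\begin{equation}\label{lac}
m_k\ge\log(ep),\qquad 1.1\,m_k\le m_{2k}\le 2m_k\quad(2k\le p).
\end{equation}
In particular, $\sum_{k\in\cD_K}m_k\le 11\,m_K$.

\section{Detection problem}

A test is a measurable function $\psi(X,Y)\in[0,1]$. With $E_\theta$ the
expectation in model \eqref{model}, set
$$
\alpha(\psi)=E_0\psi,\qquad
\beta(\psi,\Theta)=\sup_{\theta\in\Theta}E_\theta(1-\psi),\qquad
\gamma(X,\Theta)=\inf_\psi\{\alpha(\psi)+\beta(\psi,\Theta)\}.
$$
For a random design the expectations include $X$, as in \cite{ITV}, and $\gamma$
depends on the law of $X$. Fix $\delta\in(0,1)$ and define
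$$
\tau_k(X)=\inf\{nr^2:\ r>0,\ \gamma(X,\Theta_k(r))\le\delta\},
$$
with $\inf\emptyset=\infty$. This sequence is nondecreasing in $k$.

The letters $c,C$ denote positive constants that depend only on $\delta$ and may
change from line to line. Since $\delta$ is arbitrary, our bounds imply that
$\gamma\to1$ when $nr^2$ is of smaller order than the boundary, and that
$\gamma\to0$ when it is of larger order and the conditions on $n$ are met.

\section{Assumptions on $X$}

We work under one of two conditions.

\smallskip\noindent
{\bf F.} {\it The matrix $X$ is non-random and $\sum_{i,j}X_{ij}^2\le np$.}

\smallskip\noindent
{\bf R.} {\it The rows of $X$ are i.i.d.\ and independent of $\xi$, with
$EX_{ij}^2\le1$ and $EX_{ij}^4\le\mu_4$.}

\smallskip\noindent
Neither condition restricts the correlations between columns. Under {\bf R} the
constants may also depend on $\mu_4$.

Under {\bf F}, let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of
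$XX^\top/(np)$, continued by zeros. Then $\sum_i\lambda_i\le1$, and so
$\lambda_i\le1/i$. For $4\le k\le p$ and $d=d_k=\lceil m_k\rceil$, put
$$
F_k=\frac1{d^{3/2}}\Big(\sum_{i\le d}\sqrt{\lambda_i}\Big)^2
+\Big(\sum_{i>d}\lambda_i^2\Big)^{1/2},\qquad
G_k=\frac1k\sqrt{\frac{\log k}{\log p}} .
$$
Each term of $F_k$ is at most $d^{-1/2}$, and $m_k\le k\log p$. Hence
\begin{equation}\label{FG}
\sqrt{m_k}\,F_k\le2,\qquad \sqrt{m_k}\,G_k\le\sqrt{(\log k)/k}.
\end{equation}

\section{Main results}

\subsection{Detection boundaries under fixed design}

\subsubsection{Lower bounds}

We begin with bounds for one sparsity. The first uses only the spectrum of the
design.

\begin{theorem}\label{Tspec}
Assume {\bf F}.

(i) For $4\le k\le p$, we have $\tau_k(X)\ge c/(F_k+G_k)$.

(ii) For $2\le k\le p$, we have $\tau_k(X)\ge c\sqrt{m_k}$.

(iii) If $4\le k\le p$ and $n\le m_k$, then $\tau_k(X)\ge c\sqrt n\exp(cm_k/n)$.
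\end{theorem}

The case $k=1$ is different: the matrix of ones has $\tau_1\asymp1$. Part (i) shows
that, to attain \eqref{best} at a large $k$, a design must put a fixed share of its
spectrum on the eigenvalues whose index is of order $m_k$. Different sparsities
therefore compete for the spectrum.

\begin{theorem}\label{Tkraft}
Assume {\bf F}. For all $n\ge1$ and $p\ge2$,
$$
\sum_{k\in\cD_p}\frac{\sqrt{m_k}}{\tau_k(X)}\le C .
$$
\end{theorem}

\subsubsection{Upper bounds}\label{Sdesign}

Take a set $\cK\subset\{2,\dots,p\}$ of sparsities and weights $w_k>0$ with
$\sum_{k\in\cK}w_k\le1$. For a large constant $C_1=C_1(\delta)$, put
$$
N_k=\lceil C_1m_k\rceil,\qquad R_k=2\lceil nw_k/(4N_k)\rceil .
$$
For each $k\in\cK$ our design contains $R_k$ copies of an $N_k\times p$ matrix $B_k$
with entries $\pm1$. If $n\ge4\sum_kN_k$, these blocks take at most $n$ rows. The
other rows are filled with ones and are not used. Let $Y^{k,i}\in\R^{N_k}$ be the
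response to the $i$th copy of $B_k$. We use the statistics and tests
$$
t_k=\frac{\|\sum_{i\le R_k}Y^{k,i}\|^2}{\|\sum_{i\le R_k}(-1)^iY^{k,i}\|^2},\qquad
\psi_{k,z}=\one\{t_k>1+9\sqrt{z/N_k}\}.
$$

\begin{theorem}\label{Tup}
Let $n\ge C\sum_{k\in\cK}m_k$. The matrices $B_k$ can be chosen so that the
following holds for all $k\in\cK$ and $1\le z\le\log(8p/\delta)$.

(i) Type I error: $\alpha(\psi_{k,z})\le2e^{-z}$.

(ii) Type II error: $\beta(\psi_{k,z},\Theta_k(r))\le2e^{-z}$ whenever
$nr^2\ge C\sqrt{zm_k}/w_k$.
\end{theorem}

Taking $\cK=\{k\}$, $w_k=1$ and $z=\log(8/\delta)$, and comparing with
Theorem~\ref{Tspec}(ii), we obtain \eqref{best}. By Theorem~\ref{Tspec}(iii), for
$k\ge4$ this rate cannot be reached with $n=o(m_k)$.

\begin{remark}\label{Rvar}
The statistics $t_k$ are scale invariant. Hence Theorem~\ref{Tup} also holds for
unknown $\sigma$, with alternatives $\sigma\theta$, $\theta\in\Theta_k(r)$. For the
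best design and $n\ge Cm_k$, knowing the variance does not change the rate. For the
Gaussian design and $\beta>1/2$ it does, once $k\log p\gg\sqrt n$ \cite{ITV}.
\end{remark}

A modification of this design gives the converse of Theorem~\ref{Tkraft}.

\begin{theorem}\label{Tconv}
Let $2\le K\le p/2$ and $n\ge Cm_K$. Let $(\rho_k)_{k\in\cD_K}$ be a nondecreasing
sequence of positive numbers with $\sum_{k\in\cD_K}\sqrt{m_k}/\rho_k\le1$. Then
there is a matrix $X$ satisfying {\bf F} such that
$$
c\rho_k\le\tau_k(X)\le C\rho_k\qquad\text{for all }k\in\cD_K .
$$
\end{theorem}

For example, $\sqrt{m_k}(\log k)^2$ is the order of the boundary of some design. On
the other hand, no design has $\tau_k\le C\sqrt{m_k}\log k$ for all $k\in\cD_K$ once
$K$ is large.

\subsection{Detection boundary under unknown sparsity}

\subsubsection{Detection problem}

Suppose now that we know only an upper bound $K$ on the sparsity, so that neither the
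design nor the test can depend on $k$. We measure the loss relative to \eqref{best} by
$$
\kappa_K(X)=\inf\{\kappa>0:\ \gamma(X,\Theta^{ad}_K(\kappa))\le\delta\},\qquad
\Theta^{ad}_K(\kappa)=\bigcup_{k=2}^K\Theta_k\Big(\sqrt{\kappa\sqrt{m_k}/n}\Big).
$$

\subsubsection{Lower bounds}

\begin{theorem}\label{Tad}
Assume {\bf F} and $16\le K\le p$. Then $\kappa_K(X)\ge c\log K\sqrt{\log\log K}$.
\end{theorem}

\subsubsection{Upper bounds}

\begin{proposition}\label{Pad}
Let $16\le K\le p$ and $n\ge Cm_K$. There is a matrix with entries $\pm1$ for which
$\kappa_K(X)\le C\log K\sqrt{\log\log K}$. The test that achieves this bound does not
use $\sigma$.
\end{proposition}

The factor $\sqrt{\log\log K}$ is the familiar cost of combining $\log K$ tests, found
by Spokoiny \cite{S} in nonparametric testing. The larger factor $\log K$ is paid by
the design.

\subsection{Detection boundary under random design}

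\subsubsection{Lower bounds}

\begin{theorem}\label{Trand}
Assume {\bf R}. For all $n\ge1$ and $2\le k\le p$, we have
$\tau_k(X)\ge c\sqrt{m_k\wedge n}$.
\end{theorem}

\subsubsection{Upper bounds}

\begin{proposition}\label{Prand}
For all $n\ge1$ and $2\le k\le p$, there is a design satisfying {\bf R} with
$\mu_4=3$ for which $\tau_k(X)\le C\sqrt{m_k\wedge n}$. Its entries are identically
distributed, with mean zero and variance one.
\end{proposition}

These two results give \eqref{bestrandom}. Thus correlations between the regressors
can lower the terms $\sqrt p$ and $k\log p$ in \eqref{itv} to $\sqrt{m_k}$, while for
$n\le m_k$ no choice of correlations improves on the term $\sqrt n$.

\section{Proofs of the lower bounds}

Put $\eta=(1-\delta)^2/20$ and $c_0=2^{-24}$. By Pinsker's inequality,
\begin{equation}\label{two}
\gamma(X,\Theta)\ge1-\tfrac12\big(E\|X\theta\|^2\big)^{1/2}
\qquad\text{for each }\theta\in\Theta .
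\end{equation}
Under {\bf F} or {\bf R} we have $E\|Xe_j\|^2\le n$ for some $j$, so
$\tau_k(X)\ge c$. This proves Theorems~\ref{Tspec} and~\ref{Trand} for bounded $p$.
From now on we assume that $p\ge2^{20}$ and $\eta c_0\log p\ge\log2$, and we discard
the trivial case $X=0$.

\subsection{The prior}\label{Sprior}

The construction applies to any nonzero matrix $A$ whose columns $a_1,\dots,a_p$
satisfy $\sum_j\|a_j\|^2\le p$. We write $\Sigma=AA^\top/p$, and $\lambda_i$ for the
eigenvalues of $\Sigma$. Under {\bf F} we take $A=X/\sqrt n$ and
$\vartheta=\sqrt n\,\theta$, so that $X\theta=A\vartheta$.

There are three steps. We find a random pair of columns whose difference is
subgaussian, add up independent copies of it, and subtract a posterior copy of the
sum.

\begin{lemma}\label{Lpair}
There is a symmetric random vector $\zeta$ with values in $\{e_j-e_l:j\ne l\}$ such
that $P(\zeta_j\neq0)\le8/p$ for all $j$, and $u=A\zeta$ satisfies
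\begin{equation}\label{usub}
\|u\|^2\le8,\qquad Euu^\top\preceq16\Sigma,\qquad
Ee^{\ip tu}\le\exp\Big(\frac{32\|t\|^2}{\log p}\Big)\quad\text{for all }t .
\end{equation}
Moreover, for $0<\|t\|^2\le(\log p)/64$,
\begin{equation}\label{ucosh}
E\cosh\ip tu-1\le16\,t^\top\Sigma t+6\exp\Big(-\frac{\log p}{128\|t\|^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
At least $p/2$ indices satisfy $\|a_j\|^2\le2$. Let $\iota$ be uniform among them, so
that $Ea_\iota a_\iota^\top\preceq2\Sigma$. Apply Lemma~\ref{Lres} to $\iota$, with
$f(\iota)=a_\iota$ and $v=8/\log p$, to get a copy $\iota'$. Since $\log\det(\Id+H)$
is at most the trace of $H\succeq0$,
$$
P(\iota=\iota')\le\frac{(\log p)/8+\log2}{\log(p/2)}\le\frac12 .
$$
Let $\zeta$ have the law of $e_\iota-e_{\iota'}$ given $\iota\ne\iota'$. It is symmetric
by exchangeability. The conditioning at most doubles the expectation of a nonnegative
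variable. This gives $P(\zeta_j\ne0)\le8/p$ and $Euu^\top\preceq16\Sigma$. The bound
$\|u\|^2\le8$ is clear. Since $a_\iota-a_{\iota'}=\sqrt v(g'-g)$, where each of $g,g'$
is standard Gaussian, the Cauchy--Schwarz inequality yields
$E\cosh\ip t{a_\iota-a_{\iota'}}\le e^{2v\|t\|^2}$. Therefore
$$
Ee^{\ip tu}=E\cosh\ip tu\le1+2(e^{2v\|t\|^2}-1)\le e^{4v\|t\|^2},
$$
and \eqref{usub} follows.

For all real $y$ and all $\nu\ge1$ we have $\cosh y-1\le y^2+e^{1+\nu(|y|-1)}$. Indeed,
the first term suffices if $|y|\le1$, and the second if $|y|>1$. Take $y=\ip tu$,
$w=32\|t\|^2/\log p$ and $\nu=1/(2w)\ge1$. By \eqref{usub}, the second term has
expectation at most $2e^{1-\nu+w\nu^2}\le6e^{-1/(4w)}$. This proves \eqref{ucosh}.
\end{proof}

Now let $4\le k\le p$ and $s=\lfloor k/4\rfloor\wedge\lfloor2^{-20}p\rfloor$, so that
$2^{-21}k\le s\le k/4$. Let $T=\zeta^{(1)}+\dots+\zeta^{(s)}$ be a sum of independent
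copies of $\zeta$.

\begin{lemma}\label{Lspread}
For every $t\in\R^p_{2s}$, we have $P(\|T-t\|^2<s)\le e^{-c_0m_k}$.
\end{lemma}

\begin{proof}
Call an index $i$ bad if the support of $\zeta^{(i)}$ meets the support of $t$ or that
of an earlier $\zeta^{(j)}$. Given the earlier vectors, this has probability at most
$4s\cdot8/p$. Suppose that at most $s/4$ indices are bad. The other vectors then have
disjoint supports, which cover at least $3s/2$ coordinates where $t$ vanishes. The bad
vectors touch at most $s/2$ of these coordinates, so $\|T-t\|^2\ge s$. Hence the
probability in question is at most
$$
2^s(32s/p)^{s/4}=(512s/p)^{s/4}\le(s/(ep))^{s/8}\le e^{-c_0m_k},
$$
where we used $p/s\ge2^{20}\ge512^2e$.
\end{proof}

Let $\Pi$ be the orthogonal projector onto the span of $d=d_k$ leading eigenvectors of
$\Sigma$, with $\Pi=\Id$ if $A$ has at most $d$ rows. Put $Q=\Id-\Pi$ and
$x=AT/\sqrt s$. Note that $Exx^\top\preceq16\Sigma$. Take $v>0$ such that
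\begin{equation}\label{info}
\frac12\sum_{i\le d}\log(1+16\lambda_i/v)\le\eta c_0m_k .
\end{equation}
Since $\log(1+y)\le\sqrt y$, one possible choice is
$\sqrt v=2\sum_{i\le d}\sqrt{\lambda_i}/(\eta c_0m_k)$. We make this choice everywhere
except in the proof of Theorem~\ref{Tspec}(iii). It gives
\begin{equation}\label{vbound}
v\sqrt d\le CF_k,\qquad v\le C/m_k .
\end{equation}

Apply Lemma~\ref{Lres} to $T$, with $f(T)=\Pi x$ and with $g$ standard Gaussian on the
range of $\Pi$. We obtain $(T',g')$, and we put $x'=AT'/\sqrt s$. For $\tau>0$, our
prior is the law of
$$
\vartheta=\sqrt{\tau/s}\,(T-T')\in\R^p_k .
$$
By Lemmas~\ref{Lspread} and~\ref{Lres} and by \eqref{info},
\begin{equation}\label{far}
P(\|\vartheta\|^2<\tau)\le\frac{\eta c_0m_k+\log2}{c_0m_k}\le2\eta .
\end{equation}
Since $\Pi(x-x')=\sqrt v(g'-g)$, we have
\begin{equation}\label{U}
A\vartheta=\frac{U-U'}2,\qquad
U=2\sqrt\tau\,(Qx-\sqrt v\,g),\quad U'=2\sqrt\tau\,(Qx'-\sqrt v\,g').
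\end{equation}
The vectors $U$ and $U'$ are dependent, but they have the same symmetric law, and this
law is explicit because $x$ and $g$ are independent. With $b=2\sqrt{\tau/s}$,
\begin{equation}\label{h}
h(t):=\log Ee^{\ip tU}=s\log E\cosh\big(b\ip{Qt}u\big)+2\tau v\|\Pi t\|^2 .
\end{equation}
The function $h$ is even and nonnegative.

\subsection{Study of the likelihood ratio}

A tilde denotes an independent copy of the variables that generate the prior. The
design is not copied. We use the following form of the truncated second moment method.

\begin{lemma}\label{Llr}
Let $\theta$ be generated independently of $(X,\xi)$. Let $\cE$ be an event, determined
by $X$ and the variables that generate $\theta$, on which $\theta\in\Theta$. If
$$
P(\cE^c)\le6\eta\qquad\text{and}\qquad
E\big[\one_{\cE}\one_{\tilde\cE}\exp\ip{X\theta}{X\tilde\theta}\big]\le1+4\eta,
$$
then $\gamma(X,\Theta)>\delta$.
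\end{lemma}

\begin{proof}
Let $L(X,Y)$ be the average of $\one_\cE\exp(\ip{X\theta}Y-\|X\theta\|^2/2)$ over the
prior variables. Then $E_0L=P(\cE)$, and $E_0L^2$ is the expectation in the statement.
So $E_0(L-1)^2\le16\eta$. The total error of a test $\psi$ is at least
$$
E_0[\psi+L(1-\psi)]\ge1-E_0|L-1|\ge1-4\sqrt\eta>\delta .\qedhere
$$
\end{proof}

By \eqref{U}, the product $\ip{(t-t')/2}{A\vartheta}$ is the average of $\ip tU$,
$-\ip t{U'}$, $-\ip{t'}U$ and $\ip{t'}{U'}$. Convexity gives, for fixed $t$ and $t'$,
\begin{equation}\label{convex}
E\exp\ip{(t-t')/2}{A\vartheta}\le\tfrac12\big(e^{h(t)}+e^{h(t')}\big).
\end{equation}
So the joint law of $U$ and $U'$ plays no role, and it remains to bound $h(U)$.

\begin{proposition}\label{Ph}
There is an absolute constant $\e_0\in(0,1)$ such that, if $\tau G_k\le\e_0$, then
$$
Eh(U)\le C\tau^2F_k^2+\tau^2G_k^2 .
$$
\end{proposition}

\subsection{Proof of Proposition \ref{Ph}}

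At $t=U$, the second term of \eqref{h} has expectation
\begin{equation}\label{gauss}
8\tau^2v^2\operatorname{rank}\Pi ,
\end{equation}
which is at most $C\tau^2F_k^2$ by \eqref{vbound}.

Consider the first term. The vector $QU$ is a sum of $s$ independent copies of $bQu$.
Let $\tilde u$ be a further copy of $u$, and put $\phi(y)=E\cosh(b^2\ip{Qy}u)-1$. By
Jensen's inequality and Fubini's theorem, the first term has expectation at most
\begin{equation}\label{jensen}
s\log E\cosh\big(b\ip{QU}{\tilde u}\big)=s\log E\big(1+\phi(\tilde u)\big)^s .
\end{equation}
Write $\e=\tau G_k$. In the rest of this proof all constants are absolute. We have
$$
\|b^2Q\tilde u\|^2\le128\,\tau^2/s^2\le C\e^2\log p/\log k .
$$
If $\e_0$ is small, \eqref{ucosh} applies, and its last term is at most
$6k^{-c/\e^2}\le\e^2/(2k^2)$. Thus
\begin{equation}\label{phi}
\phi(\tilde u)\le\frac{256\,\tau^2}{s^2}\,\tilde u^\top Q\Sigma Q\tilde u
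+\frac{\e^2}{2k^2}.
\end{equation}
Now $\tilde u^\top Q\Sigma Q\tilde u\le8\lambda_{d+1}\le8/m_k$, and
$\log p\le2\log k\,\log(ep/k)$. Hence
$$
s\phi(\tilde u)\le\frac{C\e^2\log p}{\log k\,\log(ep/k)}+\e^2\le C\e^2\le1
$$
for small $\e_0$. It follows that $(1+\phi(\tilde u))^s\le1+2s\phi(\tilde u)$, so
\eqref{jensen} is at most $2s^2E\phi(\tilde u)$. By \eqref{usub},
$E\,\tilde u^\top Q\Sigma Q\tilde u\le16\sum_{i>d}\lambda_i^2$. Together with
\eqref{phi}, this gives
$$
2s^2E\phi(\tilde u)\le2^{13}\tau^2\sum_{i>d}\lambda_i^2+\e^2 .
$$
The proposition follows. \qed

\subsection{Proof of Theorems \ref{Tspec} and \ref{Tkraft}}\label{Sspec}

Let $k\ge4$, and suppose that $Eh(U)\le\eta^2$. Take
$$
\cE=\{\|\vartheta\|^2\ge\tau,\ h(U)\le\eta,\ h(U')\le\eta\}.
$$
By \eqref{far}, Markov's inequality and \eqref{convex},
\begin{equation}\label{goal}
P(\cE^c)\le4\eta,\qquad
E\big[\one_\cE\exp\ip{A\vartheta}{A\tilde\vartheta}\big]\le e^\eta .
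\end{equation}
Lemma~\ref{Llr} then shows that $\tau_k(X)\ge\tau$. By Proposition~\ref{Ph}, we have
$Eh(U)\le\eta^2$ whenever $\tau\le c/(F_k+G_k)$. This proves part (i) of
Theorem~\ref{Tspec}. With \eqref{FG}, it also proves part (ii) for $k\ge4$.

For $k=2,3$, take $\vartheta=\sqrt{\tau/2}\,\zeta$, so that $\|\vartheta\|^2=\tau$. By
\eqref{usub},
$$
E\exp\ip{A\vartheta}{A\tilde\vartheta}\le\exp(64\tau^2/\log p).
$$
So \eqref{goal} holds, with $\cE$ the sure event, when $\tau\le c\sqrt{m_k}$. This
completes part (ii).

In part (iii) we have $n\le d$, so $Q=0$. Define $v$ by
$16/(nv)=\exp(2\eta c_0m_k/n)-1$. Then \eqref{info} holds by concavity of the
logarithm. By \eqref{gauss}, $Eh(U)=8\tau^2v^2n$. This equals $\eta^2$ for
$$
\tau=\frac{\eta\sqrt n}{16\sqrt8}\big(e^{2\eta c_0m_k/n}-1\big)
\ge c\sqrt n\,e^{2\eta c_0m_k/n},
$$
which proves (iii).

For Theorem~\ref{Tkraft}, bound the term $k=2$ by part (ii). By part (i), the other
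terms add up to at most $C\sum_{k\in\cD_p,\,k\ge4}\sqrt{m_k}\,(F_k+G_k)$. This sum is
bounded, by Lemma~\ref{Lsum} and \eqref{FG}. \qed

\subsection{Proof of Theorem \ref{Tad}}

Let $J=\lfloor\log_2K\rfloor$. Theorem~\ref{Tspec}(ii) gives $\kappa_K(X)\ge c$, so we
may assume that $J$ exceeds any given constant. Put $\kappa=aJ\sqrt{\log J}$, where
$a\in(0,1)$ is a small constant. Note that $\kappa\le J^2$.

\medskip\noindent{\bf Choice of the sparsities.}
By Lemma~\ref{Lsum}, at least $J/4$ of the values $k=2^j$, $J/2<j\le J$, satisfy
$\sqrt{m_k}F_k\le C/J$. Keep every $\lceil14\log J/\log1.1\rceil$-th of them. By
\eqref{lac}, we obtain a set $\cG$ with $|\cG|\ge\sqrt J$ and
$$
m_l\ge J^{14}m_k\qquad\text{for all }k<l\text{ in }\cG .
$$
For $k\in\cG$, let $\vartheta_k,U_k,U'_k,h_k$ be the objects of Section~\ref{Sprior}
with $\tau=\kappa\sqrt{m_k}$. By \eqref{FG}, $\tau G_k\le J^{5/2}2^{-J/4}\le\e_0$. So
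Proposition~\ref{Ph} gives
$$
Eh_k(U_k)\le Ca^2\log J+1\le(\eta/4)\log J
$$
for small $a$ and large $J$. Also $E\|U_k\|^2\le4\tau(8+vd)\le C\tau$, by
\eqref{vbound}. Let $\cE_k$ be the event that $\|\vartheta_k\|^2\ge\kappa\sqrt{m_k}$
and that both $t=U_k$ and $t=U_k'$ satisfy
\begin{equation}\label{trunc}
h_k(t)\le\tfrac14\log J,\qquad\|t\|^2\le J\kappa\sqrt{m_k}.
\end{equation}
By \eqref{far} and Markov's inequality, $P(\cE_k^c)\le6\eta$.

\medskip\noindent{\bf Cross terms.}
Let $k<l$ belong to $\cG$, and let $t$ satisfy \eqref{trunc}. In this paragraph
$\tau,s,b,v,Q$ are those of the sparsity $l$. We have
$$
\tau\|t\|^2/m_l\le J\kappa^2\sqrt{m_k/m_l}\le J^{-2}.
$$
Since $m_l\le l\log p\le2^{21}s\log p$, it follows that
$\|bQt\|^2\le CJ^{-2}\log p$. We apply \eqref{ucosh} in \eqref{h}, and use
$\lambda_{d_l+1}\le1/m_l$, $v\le C/m_l$ and $s\le2^J$. This yields
$$
h_l(t)\le C\tau\|t\|^2/m_l+6s\,e^{-cJ^2}\le CJ^{-2}+6\cdot2^Je^{-cJ^2}\le\eta .
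$$

\medskip\noindent{\bf Conclusion.}
Draw $k$ uniformly from $\cG$, and take $\theta=\vartheta_k/\sqrt n$ and $\cE=\cE_k$.
On $\cE$ we have $\theta\in\Theta_K^{ad}(\kappa)$. The second moment in
Lemma~\ref{Llr} equals
$$
|\cG|^{-2}\sum_{k,l\in\cG}
E\big[\one_{\cE_k}\one_{\tilde\cE_l}\exp\ip{A\vartheta_k}{A\tilde\vartheta_l}\big].
$$
The summand is symmetric in $k$ and $l$. For $k\le l$, drop $\one_{\tilde\cE_l}$ and
apply \eqref{convex} to $\tilde\vartheta_l$. The summand is then at most $J^{1/4}$ if
$k=l$, and at most $e^\eta$ if $k<l$. So the second moment is at most
$J^{-1/4}+e^\eta\le1+4\eta$, and $\kappa_K(X)\ge\kappa$. \qed

\subsection{Proof of Theorem \ref{Trand}}

Write $X^{(i)}\in\R^p$ for the $i$th row of $X$, and let $A$ be the symmetric square
root of $EX^{(1)}X^{(1)\top}$. Then $\sum_j\|a_j\|^2\le p$. Let
$\tau=c\sqrt{m_k\wedge n}$ with $c$ small. Section~\ref{Sspec}, applied to this $A$,
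provides $\vartheta\in\R^p_k$ and $\cE\subset\{\|\vartheta\|^2\ge\tau\}$ that satisfy
\eqref{goal}. We generate them independently of $(X,\xi)$ and put
$\theta=\vartheta/\sqrt n$.

Let $H(t)=E\ip{X^{(1)}}t^4$. Given $X^{(1)}$, the variable $\ip{X^{(1)}}T$ is a sum of
$s$ i.i.d.\ symmetric terms. So $EH(T)\le3s^2EH(\zeta)\le48\mu_4s^2$, and
$$
EH(\vartheta)\le768\,\mu_4\tau^2 .
$$
This bound also holds for the prior used when $k=2,3$. Define
$$
\cE^*=\cE\cap\{H(\vartheta)\le\eta n\}\cap
\Big\{\max_{i\le n}|\ip{X^{(i)}}\vartheta|\le\sqrt n\Big\}.
$$
By Markov's inequality, $P((\cE^*)^c)\le4\eta+(1+1/\eta)EH(\vartheta)/n\le6\eta$.

Put $y_i=\ip{X^{(i)}}\vartheta\ip{X^{(i)}}{\tilde\vartheta}/n$. On
$\cE^*\cap\tilde\cE^*$ we have $|y_i|\le1$, and therefore
$$
\exp\ip{X\theta}{X\tilde\theta}=\prod_ie^{y_i}\le\prod_i(1+y_i+y_i^2).
$$
The last product is always positive, so we may drop the conditions that involve $X$
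and integrate over the rows. The result is at most
$$
\exp\big(nE_Xy_1+nE_Xy_1^2\big)\le
\exp\Big(\ip{A\vartheta}{A\tilde\vartheta}
+\frac1n\sqrt{H(\vartheta)H(\tilde\vartheta)}\Big).
$$
By the remaining conditions and \eqref{goal}, the second moment in Lemma~\ref{Llr} is
at most $e^{2\eta}\le1+4\eta$. Hence $\tau_k(X)\ge\tau$. \qed

\section{Proofs of the upper bounds}

\subsection{Tests based on the statistics $t_k$}\label{Stk}

We prove a slightly more general statement, which is needed for
Theorem~\ref{Tconv}. Let $M$ be an orthogonal projector in $\R^p$, and multiply the
design of Section~\ref{Sdesign} on the right by $M$. We show that the $B_k$ can be
chosen so that $\alpha(\psi_{k,z})\le2e^{-z}$ and
\begin{equation}\label{powerM}
E_\theta(1-\psi_{k,z})\le2e^{-z}\quad\text{if }\theta\in\R^p_k
\text{ and }n\|M\theta\|^2\ge C\sqrt{zm_k}/w_k .
\end{equation}
Theorem~\ref{Tup} is the case $M=\Id$.

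Take $C_1$ so large that $N_k\ge16\log(8p/\delta)$ and that Lemma~\ref{Lrip} applies.
Let $B_k$ be given by that lemma. Write $N=N_k$ and $\e=\sqrt{z/N}\le1/4$. Since $R_k$
is even, $t_k=Z/Z_0$, where $Z_0$ is $\chi^2_N$ and $Z$ is $\chi^2_N$ with
noncentrality
$$
\Delta=R_k\|B_kM\theta\|^2\ge R_kN\|M\theta\|^2/2\ge nw_k\|M\theta\|^2/4 .
$$

\subsubsection{Type I errors}

If $\theta=0$, then by \eqref{chi}, with probability at least $1-2e^{-z}$,
$$
t_k\le\frac{1+2\e+2\e^2}{1-2\e}\le1+9\e .
$$

\subsubsection{Type II errors}

We have $2\sqrt{(N+2\Delta)z}\le2\sqrt{Nz}+\Delta/2+4z\le3\sqrt{Nz}+\Delta/2$. So by
\eqref{chi}, with probability at least $1-2e^{-z}$,
$$
Z\ge N+\Delta/2-3\sqrt{Nz},\qquad
(1+9\e)Z_0\le(1+9\e)(1+2.5\e)N\le N+18\sqrt{Nz}.
$$
On this event the test rejects if $\Delta\ge43\sqrt{Nz}$. This proves
\eqref{powerM}. \qed

\subsection{Proof of Theorem \ref{Tconv}}

We plant directions that the design measures with exactly the prescribed accuracy.
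Rounding upwards, we may assume that each $\rho_k$ is a power of two. Let
$\cL\subset\cD_K$ be the set of indices at which $(\rho_k)$ takes a value for the first
time. Then $\sum_{l\in\cL,\,l\le k}\rho_l\le2\rho_k$. Since
$\sum_{l\in\cL}l\le2K\le p$, there are disjoint sets $S_l\subset\{1,\dots,p\}$,
$l\in\cL$, with $|S_l|=l$. Put
$$
f_l=l^{-1/2}\sum_{j\in S_l}e_j,\qquad M=\Id-\sum_{l\in\cL}f_lf_l^\top .
$$
The first $\lfloor n/2\rfloor$ rows of $X$ form the design of Section~\ref{Stk} with
this $M$, with $\cK=\cD_K$ and with $w_k=\sqrt{m_k}/\rho_k$. We add one row
$\sqrt{n/\rho_l}\,f_l^\top$ for each $l\in\cL$, and fill the rest with zeros. Since
$\sum_l1/\rho_l\le1$, the sum of the squared entries is at most $np/2+n\le np$. So
{\bf F} holds.

Fix $k\in\cD_K$. There is $l\in\cL$ with $l\le k$ and $\rho_l=\rho_k$. The vector
$\theta=rf_l$ lies in $\Theta_k(r)$, and $\|X\theta\|^2=nr^2/\rho_k$. By \eqref{two},
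$\tau_k(X)\ge c\rho_k$.

For the upper bound, let $\theta\in\R^p_k$. If $l\in\cL$ and $l>k$, then $l\ge2k$, so
$\ip{f_l}\theta^2\le\frac12\sum_{j\in S_l}\theta_j^2$. Consequently
\begin{equation}\label{cases}
\|M\theta\|^2\ge\|\theta\|^2/4\qquad\text{or}\qquad
\sum_{l\in\cL,\,l\le k}\ip{f_l}\theta^2\ge\|\theta\|^2/4 .
\end{equation}
Let $Y^{[l]}$ be the response to the row added for $l$, and let
$V=(\sqrt{\rho_l}\,Y^{[l]})_{l\in\cL,\,l\le k}$. The mean of $V$ has coordinates
$\sqrt n\ip{f_l}\theta$, and $E_\theta\|V-E_\theta V\|^2\le2\rho_k$. By Markov's
inequality, the test $\psi'=\one\{\|V\|^2>8\rho_k/\delta\}$ has type I error at most
$\delta/4$. In the second case of \eqref{cases}, its type II error is at most
$\delta/4$ once $n\|\theta\|^2>128\rho_k/\delta$. The test $\psi_{k,z}$ with
$z=\log(8/\delta)$ also has type I error at most $\delta/4$. In the first case, by
\eqref{powerM}, its type II error is at most $\delta/4$ once
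$n\|\theta\|^2\ge C\rho_k$. So $\max(\psi',\psi_{k,z})$ has total error at most
$3\delta/4$ when $nr^2\ge C\rho_k$. \qed

\subsection{Proof of Proposition \ref{Pad}}

Apply Theorem~\ref{Tup} with $\cK=\cD_K\cup\{K\}$, $w_l=1/|\cK|$ and
$z=\log(8|\cK|/\delta)$. The test $\max_{l\in\cK}\psi_{l,z}$ has type I error at most
$\delta/4$. For each $2\le k\le K$ there is $l\in\cK$ with $k\le l\le2k$, and then
$m_l\le2m_k$. So the type II error on $\Theta_K^{ad}(\kappa)$ is at most $\delta/4$
when $\kappa\ge C|\cK|\sqrt z$. The last quantity is of order
$\log K\sqrt{\log\log K}$. By Remark~\ref{Rvar}, the test does not use $\sigma$. \qed

\subsection{Proof of Proposition \ref{Prand}}

Let $B$ be given by Lemma~\ref{Lrip} with $M=\Id$ and $N=\lceil C_0m_k\rceil$. Let
$\theta\in\R^p_k$ be nonzero.

If $n\ge8N/\delta$, let each row of $X$ be a uniformly chosen row of $B$ multiplied by
an independent random sign. Then $\|X\theta\|^2$ has mean
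$\mu=n\|B\theta\|^2/N\ge n\|\theta\|^2/2$, and variance at most
$n\|B\theta\|^4/N=\mu^2N/n$. So $P(\|X\theta\|^2<\mu/2)\le\delta/2$. If
$n<8N/\delta$, take i.i.d.\ standard Gaussian entries, as in \cite{ITV}. Then
$\|X\theta\|^2/\|\theta\|^2$ is $\chi^2_n$.

In both cases $X$ has rank $D\le C(m_k\wedge n)$, and
$\|X\theta\|^2\ge cn\|\theta\|^2$ with probability at least $1-\delta/2$. Let $Z$ be
the squared norm of the projection of $Y$ onto the column space of $X$. Given $X$, it
is $\chi^2_D$ with noncentrality $\|X\theta\|^2$. Reject when $Z>D+2\sqrt{Dz}+2z$,
where $z=\log(4/\delta)$. By \eqref{chi}, the type I error is at most $\delta/4$, and
the type II error is at most $\delta/2+\delta/4$ when
$n\|\theta\|^2\ge C\sqrt{m_k\wedge n}$. \qed

\section{Appendix: Technical results}

\subsection{Posterior copies}

\begin{lemma}\label{Lres}
Let $T$ be a random variable with finitely many values, and let $f$ map these values
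into a Euclidean space. Let $g$ be standard Gaussian in that space and independent of
$T$, and put $W=f(T)+\sqrt v\,g$ with $v>0$. Given $W$, draw $T'$ from the conditional
law of $T$, independently of $T$, and put $g'=(W-f(T'))/\sqrt v$. Then the pairs
$(T,g)$ and $(T',g')$ are exchangeable, and $f(T)-f(T')=\sqrt v(g'-g)$.

If a set $\mathcal C$ satisfies $P((T,t)\in\mathcal C)\le q<1$ for every value $t$ of
$T$, then
$$
P((T,T')\in\mathcal C)\le
\frac{\frac12\log\det\big(\Id+v^{-1}Ef(T)f(T)^\top\big)+\log2}{\log(1/q)} .
$$
\end{lemma}

\begin{proof}
The two pairs are i.i.d.\ given $W$, which proves the first part. The second part is
Fano's argument. If $T$ and $T'$ were independent, $\mathcal C$ would have probability
at most $q$. Writing $I$ for mutual information, the data processing inequality
therefore gives
$$
P((T,T')\in\mathcal C)\log(1/q)-\log2\le I(T;T')\le I(T;W).
$$
Since Gaussian laws maximize entropy for a given covariance, $I(T;W)$ is at most the
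first term of the numerator.
\end{proof}

\subsection{Sums over dyadic sparsities}

The next lemma is a lacunary form of the inequalities of Hardy and Stechkin.

\begin{lemma}\label{Lsum}
Under {\bf F}, the sum $\sum_{k\in\cD_p,\,k\ge4}\sqrt{m_k}\,F_k$ is bounded by an
absolute constant.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
$$
\Big(\sum_{i\le d}\sqrt{\lambda_i}\Big)^2\le
\sum_{i\le d}\frac1{\sqrt i}\ \sum_{i\le d}\sqrt i\,\lambda_i
\le2\sqrt d\sum_{i\le d}\sqrt i\,\lambda_i .
$$
Put $\nu_j=\lambda_j-\lambda_{j+1}\ge0$, so that
$\lambda_i=\sum_j\nu_j\one\{i\le j\}$ and $\sum_jj\nu_j=\sum_i\lambda_i\le1$. The
triangle inequality in $\ell_2$ gives
$(\sum_{i>d}\lambda_i^2)^{1/2}\le\sum_{j>d}\nu_j\sqrt j$. Hence
$$
\sum_k\sqrt{d_k}\,F_k\le2\sum_i\lambda_i\sum_{k:\,d_k\ge i}\sqrt{i/d_k}
+\sum_jj\nu_j\sum_{k:\,d_k<j}\sqrt{d_k/j}.
$$
Here $k$ is dyadic and $m_k\le d_k\le2m_k$. By \eqref{lac}, both inner sums are
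bounded by a fixed convergent geometric series.
\end{proof}

\subsection{Sign matrices}

\begin{lemma}\label{Lrip}
There is an absolute constant $C_0$ with the following property. For every
$p\times p$ matrix $M$ and every $N\ge C_0m_k$, there is $B\in\{-1,1\}^{N\times p}$
such that $\|BM\theta\|^2\ge N\|M\theta\|^2/2$ for all $\theta\in\R^p_k$.
\end{lemma}

\begin{proof}
Let $B$ have independent random signs as entries. On a fixed subspace of dimension at
most $k$, its rows are independent, isotropic and subgaussian. By
\cite[Theorem~5.39]{Ver}, its least singular value on that subspace is at least
$\sqrt N-C\sqrt k-y$ with probability at least $1-2e^{-cy^2}$, for absolute constants
$c,C$. Take $y=\sqrt N/8$. The set $M\R^p_k$ is a union of at most
$\binom pk\le e^{m_k}$ such subspaces, and a union bound completes the proof.
\end{proof}

\subsection{Tails of $\chi^2$ variables}

Let $Z$ be $\chi^2_N$ with noncentrality $\Delta\ge0$, so that $EZ=N+\Delta$. By
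\cite[Lemma~8.1]{Birge}, for all $z>0$,
\begin{equation}\label{chi}
\begin{aligned}
P\big(Z\ge N+\Delta+2\sqrt{(N+2\Delta)z}+2z\big)&\le e^{-z},\\
P\big(Z\le N+\Delta-2\sqrt{(N+2\Delta)z}\big)&\le e^{-z}.
\end{aligned}
\end{equation}

\end{document}
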